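\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\Hyp}{{\cal H}_k^\lambda}
\newcommand{\cI}{{\cal I}}
\newcommand{\cR}{{\cal R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent Proof:}{\hfill$\Box$\par\medskip}

\title{The Optimal Risk Penalty for Log-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herrmann and Janzing bounded the true risk of a $k$-factor log-linear model
by its empirical risk plus a penalty based on the VC dimension. We determine
the order of the smallest valid penalty. For a model with $d$ parameters on a
table with $N$ cells, the correct measure of complexity is $d/\ln(eN/d)$.
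We prove upper and lower bounds which match whenever the lower cutoff on the
probabilities is at most $N^{-2}$. For $n$ variables with $m\le\sqrt n$ values
each, the constants are absolute, for every interaction order $2\le k\le n$ and
every sample size. If $k\le n/3$, the sample size needed for a given guarantee
falls by a factor of order $n\ln m$ compared with counting parameters, and no
larger reduction is possible.
\end{abstract}

{\bf Key words:} log-linear model, guaranteed risk, Gaussian complexity,
structural risk minimization, low-degree polynomials

\section{INTRODUCTION}

Consider an experimenter who has recorded $n$ categorical features of $l$
individuals and has fitted a joint distribution to these data. She would like to
know how much worse the fit can be on future observations. Since the
distribution was chosen after the data were seen, the answer should hold for all
members of the model class at once. It should also hold whatever the true
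distribution is.

Herrmann and Janzing (2003) gave such an answer for the class $\Hyp$ of
$k$-factor log-linear models with all probabilities bounded below by $\lambda$.
Let $R$ and $R_{emp}$ be the true and the empirical logarithmic risk. Their main
theorem states that, with probability at least $1-\eta$, the models $Q\in\Hyp$
satisfy
\begin{equation}\label{eq:old}
R(Q)\le R_{emp}(Q)+\ln\frac1\lambda\,
\sqrt{\frac{h_k-\ln h_k+\ln(16l)+\ln(1/\eta)}{l}}\,.
\end{equation}
Here $h_k$ bounds the VC dimension. If each feature takes $m$ values, then
$h_k=\binom nk m^k$. They expected that Gaussian complexity would lead to a
better bound.

In this article we find out how much better. Let $N=m^n$ be the number of cells,
and let $d\le h_k$ be the number of parameters including the constant term. We
show that the square root in (\ref{eq:old}) can be replaced by a constant times
\begin{equation}\label{eq:new}
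\sqrt{\frac{D+\ln(1/\eta)}{l}}\,,\qquad D:=\frac{d}{\ln(eN/d)}\,,
\end{equation}
and that this order is optimal for $\lambda\le N^{-2}$ and
$l\ge D+\ln(1/\eta)$. The constants are absolute for all $2\le k\le n$ and
$m\le\sqrt n$. For instance, pairwise models have $D$ of order $nm^2/\ln m$,
whereas $h_2$ has order $n^2m^2$.

We now relate this to earlier work. The standard theory of Rademacher and
Gaussian complexities (Bartlett and Mendelson 2002) gives (\ref{eq:new}) with
$d$ in place of $D$. The strongest bounds that we can draw from the literature
come from the Bohnenblust--Hille inequality for functions of low degree. Its
constant $b_k$ on the Boolean cube is subexponential in $k$ by Defant,
Masty{\l}o and P\'erez (2019). Polynomial bounds were recently proved by
Ivanisvili (2026) and, for each fixed $m$, by Slote and Volberg (2026).
Eskenazis and Ivanisvili (2022) applied the inequality to learning under the
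uniform distribution; see also Eskenazis, Ivanisvili and Streck (2023).

For binary features, that inequality readily gives (\ref{eq:new}) with
$b_k^2d^{1-1/k}$ in place of $D$, as we explain after Lemma \ref{lem:upper}. We
therefore claim no novelty for the order $n^{k-1}$ when $k$ and $m$ are both
fixed. However, for $k\le n/3$ this route would lose a factor of order $k$ even
if the constants $b_k$ were bounded. It gains nothing over $d$ when $k$ is
proportional to $n$, and it does not give the factor $\ln m$. Our contribution is
the exact dependence on the interaction order and on the number of values. A
different line of research bounds the error of particular estimators (Devroye,
Mehrabian and Reddad 2020, Mourtada and Ga\"{\i}ffas 2022, Compton et al.\ 2026).
Those results do not compare $R$ with $R_{emp}$ over a whole class.

The proofs borrow several classical ideas. Random splitting of the variables
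and the inequality of Littlewood (1930) are familiar from the
Bohnenblust--Hille theory, and Riesz products from harmonic analysis.
Lemma \ref{lem:tilt} is a second moment calculation of the kind used for spin
glasses at high temperature (Aizenman, Lebowitz and Ruelle 1987). The lower bound
uses the partial colouring method of Beck (1981) and Spencer (1985). The
expression $\ln(eN/d)$ is known from volume estimates for polytopes (Carl and
Pajor 1988).

Section \ref{sec:models} defines the optimal penalty and estimates the kernels
that belong to log-linear models. In Sections \ref{sec:gauss} and
\ref{sec:lower} we bound the complexity from above and from below.
Section \ref{sec:risk} contains the main theorem, and Section \ref{sec:srm}
turns it into a selection criterion.

\section{LOG-LINEAR MODELS}\label{sec:models}

\subsection{The Risk Functional and Its Penalty}

Let $m\ge2$, $2\le k\le n$, $\Omega=\{1,\dots,m\}^n$ and $N=m^n$. Let $V_k$ be
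the span of the real functions on $\Omega$ that depend on at most $k$ variables.
We put
\[
d=d_k=\dim V_k=\sum_{j\le k}\binom nj(m-1)^j,\qquad
\gamma=\ln\frac{eN}{d},\qquad D=\frac d\gamma\,.
\]
Note that $1\le\gamma\le\ln N\le d$. The data $x^1,\dots,x^l$ are drawn
independently from an arbitrary distribution $P$ on $\Omega$, and
\[
R(Q)=-\sum_xP(x)\ln Q(x),\qquad R_{emp}(Q)=-\frac1l\sum_{i\le l}\ln Q(x^i)\,.
\]

\begin{definition}
The class $\Hyp$ consists of the distributions $Q\ge\lambda$ with $\ln Q\in V_k$.
The optimal penalty $\phi^*(k,\lambda,\eta)$ is the least $\phi$ such that, for
every $P$, with probability at least $1-\eta$ all $Q\in\Hyp$ satisfy
$R(Q)\le R_{emp}(Q)+\phi$.
\end{definition}

The letters $c,C$ denote positive absolute constants which may change from line
to line. In Lemmas \ref{lem:proj}--\ref{lem:lower} we assume that $n$ exceeds a
suitable absolute constant and that $\ln m\le n^{1/20}$. The stronger condition
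$m\le\sqrt n$ is stated where it is needed.

\subsection{Interaction Terms and Their Kernels}

We write $\E_y$ for a uniform average and $\langle f,g\rangle=\E_yf(y)g(y)$.
Every function has an orthogonal decomposition $f=\sum_Sf_S$ into interaction
terms, where $f_S$ depends only on the variables in $S$ and has mean zero in each
of them. We call $|S|$ the degree of $f_S$. The terms of degree at most $k$ span
$V_k$. Comparing consecutive binomial coefficients gives
\begin{equation}\label{eq:ratio}
d_{j-1}\le\frac{2k}{n(m-1)}\,d_j\qquad(1\le j\le k\le n/2).
\end{equation}
We start with a standard estimate.

\begin{lemma}\label{lem:proj}
For $f\in V_k$, any set $J$ of variables and any $j$, we have
$\|\sum_{|S\cap J|=j}f_S\|_\infty\le(4e)^k\|f\|_\infty$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ the polynomial $\sum_St^{|S\cap J|}f_S(x)$ is an average of
values of $f$: resample each variable in $J$ with probability $1-t$. Lagrange
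interpolation at the points $i/k$ bounds its coefficients by
$\|f\|_\infty\sum_{i=0}^k2^kk^k/(i!(k-i)!)\le(4e)^k\|f\|_\infty$.
\end{proof}

A kernel $v$ on $\Omega\times\Omega$ acts by
$f\mapsto\E_{y'}v(\cdot,y')f(y')$. Eigenvalues, traces and the semidefinite order
$\preceq$ refer to this operator. Products and powers of kernels are always
\textit{pointwise}. The projection onto $V_j$ has the kernel
\[
K_j(x,y)=\sum_{|S|\le j}(m-1)^{|S|}\prod_{i\in S}z_i,\qquad
z_i=z_i(x,y)=\frac{m\one[x_i=y_i]-1}{m-1}\,.
\]
Put $u_j=K_j/d_j$, $K=K_k$ and $u=u_k$. For fixed $x$ and uniform $y$, the $z_i$
are independent, with mean zero and variance $1/(m-1)$. Their law does not depend
on $x$, and moments of $u_j$ refer to this law. We have $u(x,x)=1$, $|u|\le1$ and
$\E u^2=1/d$.

\begin{lemma}\label{lem:moment}
Let $k\le n^{2/3}$ and $k/2\le j\le k$. For even $q\ge4$,
\[
d\,\E u_j^q\le\Big(\frac{nm}k\Big)^{k-j}\Big(\frac{Cqk}{\ln N}\Big)^{j(q-2)/2}.
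\]
\end{lemma}

\begin{proof}
Let $b=\lfloor n/k\rfloor\ge\ln m$, $\bar z=(z_1+\dots+z_b)/b$ and
$\bar z'=\bar z-z_1/b$. Since $\E\exp(z_i^2\ln m)\le3$, the moment bound for sums
of independent subgaussian variables gives
$\|\bar z'\|_q\le C\sqrt{q/(b\ln m)}$. By symmetry and the mean value theorem,
\begin{align*}
\E\bar z^q=\E z_1\big(\bar z^{q-1}-(\bar z')^{q-1}\big)
&\le\frac{q-1}{b(m-1)}\,\E\big(|\bar z'|+1/b\big)^{q-2}\\
&\le\frac1{b(m-1)}\Big(\frac{Cq}{b\ln m}\Big)^{(q-2)/2}.
\end{align*}
Let $e_r$ be the average of $\prod_{i\in S}z_i$ over all $S$ of size $r\le k$. As
in Hoeffding (1963), $e_r$ is an average of products of $r$ block means, taken
over disjoint blocks of size $b$. Hence $\|e_r\|_q\le\|\bar z\|_q^r$. By
(\ref{eq:ratio}), the coefficient of $e_r$ in $u_j$ is at most
$(2\|\bar z\|_2^2)^{j-r}\le(2\|\bar z\|_q)^{j-r}$. Thus
$\|u_j\|_q\le(4\|\bar z\|_q)^j$. The claim follows from $d\le(2eb(m-1))^k$ and
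$b\ln m\ge(\ln N)/(2k)$.
\end{proof}

For $v\succeq0$ let $\|v\|_{(d)}$ be the sum of its $d$ largest eigenvalues. It
is at most $(d\,\E_{y,y'}v^2)^{1/2}$. If $0\preceq\Gamma\preceq v$, and
$\Theta\succeq0$ satisfies $\Theta(y,y)\le1$ for all $y$, then
\begin{equation}\label{eq:schur}
\E_{y,y'}K\Theta\Gamma^r\le\|v^r\|_{(d)}\qquad(r=1,2,\dots).
\end{equation}
Indeed, the Schur product theorem gives $\Gamma^r\preceq v^r$. Applied to
$0\preceq K\preceq N\one[y=y']$, it also shows that the eigenvalues of $K\Theta$
lie in $[0,1]$. Their sum is at most $d$, and (\ref{eq:schur}) follows.

Our estimates will be controlled by the series
\[
\Psi(v,\beta):=\sum_{t\ge2}\frac{\beta^t}{t!}\,\min_{2\le r\le t}\|v^r\|_{(d)}\,,
\]
which is increasing in $v$ and in $\beta$.

\begin{lemma}\label{lem:series}
Let $m\le\sqrt n$.
\begin{enumerate}
\item[(a)] For each $A\ge1$ there are $c_A,n_A>0$ such that
$\Psi(A^ku_j,c_A\ln N)\le2$ whenever $n\ge n_A$, $24\le k\le n^{2/3}$ and
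$j\in\{k-2,k\}$.
\item[(b)] If $k>n^{2/3}$, then $\Psi(\gamma u,c\gamma)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $v=A^ku_j$, and consider $t\ge2$ with $x:=tk/\ln N\le1$. We have
$nm/k\le(n/k)^3\le(2t/x)^3$. Lemma \ref{lem:moment} with $q=2t$ therefore gives
\[
\Big(\frac{e\ln N}{t}\Big)^t\|v^t\|_{(d)}
\le(CA)^{kt}x^{(k-2)(t-1)/2-3-t}\le\big(CAx^{1/8}\big)^{kt},
\]
because the exponent of $x$ is at least $(k-12)t/4\ge kt/8$. For a small
$\epsilon=\epsilon(A)\le1$, the right side is at most $e^{-kt}$ for all
$2\le t\le t_0:=\lfloor\epsilon(\ln N)/k\rfloor$. For large $n$ we have
$t_0\ge2$ and $kt_0\ge\beta:=\epsilon(\ln N)/2$. The terms of $\Psi(v,\beta)$
with $t\le t_0$ sum to at most $1$. The others sum to at most
$e^\beta\|v^{t_0}\|_{(d)}\le1$.

(b) Put $\theta=1-1/m$, so that $d/N=\Pr({\rm Bin}(n,\theta)\le k)$. If
$k\ge\theta n$, then $d/N\ge1/2$ and $\gamma\le2$. The claim then follows from
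$\|u^2\|_{(d)}\le\tr u^2=1$.

Otherwise let $\tau=1-k/(\theta n)\in(0,1)$ and
$w(x,y)=\tau^{\#\{i:\,x_i\ne y_i\}}$. On terms of degree $j$, the kernel $w^t$
has the eigenvalue
\[
N^{-1}(1-\tau^t)^j(1+(m-1)\tau^t)^{n-j}.
\]
This decreases in $j$, so
\begin{equation}\label{eq:bin}
\|w^t\|_{(d)}=\Pr\big({\rm Bin}(n,\theta(1-\tau^t))\le k\big).
\end{equation}
Let ${\rm kl}$ be the binary relative entropy and
$\cI=n\,{\rm kl}(k/n,\theta)\le nm\tau^2$. The eigenvalue of $w$ in degree $k$
equals $e^{\cI}/N$. The inequality of Zubkov and Serov (2013) and the Chernoff
bound state that
\[
\Phi(-\sqrt{2\cI})\le\Pr({\rm Bin}(n,\theta)\le k)\le e^{-\cI},
\]
where $\Phi$ is the standard normal distribution function. The left side is at
least $ce^{-\cI}/\sqrt{1+\cI}$. Hence
\[
\cI\le\gamma\le C(1+\cI),\qquad
\gamma u\preceq\gamma\,(Ne^{-\cI}/d)\,w\preceq C\gamma^2w\,.
\]
For $p<p'$ we have ${\rm kl}(p,p')\ge(p'-p)^2/(2p'(1-p))$. Applying the Chernoff
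bound to (\ref{eq:bin}) thus gives
\[
\|w^2\|_{(d)}\le\exp\Big(-\frac{n\tau^2(1-\tau)}{8(\tau+1/m)}\Big).
\]
If $\tau\le1/m$, this is at most $e^{-\cI/32}\le Ce^{-c\gamma}$. Then
$\Psi(\gamma u,\beta)\le C\gamma^4e^{\beta-c\gamma}$, which suffices.

If $\tau>1/m$, then $\tau\ge n^{-1/2}$ and $1-\tau\ge n^{-1/3}$. For all $t\ge2$
we get
\[
d/N\le\|w^t\|_{(d)}\le\|w^2\|_{(d)}\le e^{-\sqrt n/32},
\]
and in particular $\gamma\ge\sqrt n/32$. Let $t_0=\lceil2n^{1/3}\ln n\rceil$.
Then $\tau^{t_0}\le n^{-2}$, so the eigenvalues of $w^{t_0}$ are at most $e/N$
and $\|w^{t_0}\|_{(d)}\le e^{2-\gamma}$. Splitting the series at $t_0$ gives
\[
\Psi(\gamma u,\gamma/2)\le(C\gamma^3)^{t_0}
\big(e^{-\sqrt n/32}+e^{2-\gamma/2}\big).
\]
This is bounded, since the first factor is at most $\exp(Cn^{1/3}\ln^2n)$.
\end{proof}

\begin{lemma}\label{lem:cosh}
If $k\le n^{2/3}$ or $m\le\sqrt n$, then $\E\cosh(\beta u)\le1+C\beta^2/d$ for
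$0\le\beta\le c\gamma$.
\end{lemma}

\begin{proof}
It suffices to bound $\sum_q\beta^{q-2}d\,\E u^q/q!$ at $\beta=c\gamma$, where
$q\ge4$ runs over even integers.

Let $k\le n^{2/3}$. Put $x_q=Cqk/\ln N$ as in Lemma \ref{lem:moment}, and let
$q_0$ be the largest even $q$ with $x_q\le1/4$. For $q\le q_0$ we have
$x_q^{k/2}\le2x_q/k$, so $d\,\E u^q\le(2Cq/\ln N)^{q-2}$. For $q>q_0$ we have
$d\,\E u^q\le d\,\E u^{q_0}\le2^{-k(q_0-2)}\le N^{-c}$. Both parts of the sum are
bounded if $\beta$ is at most a small multiple of $\ln N$.

Let $k>n^{2/3}$. By (\ref{eq:schur}),
$d\,\E u^{t+1}=\E Ku^{t-r}u^r\le\|u^r\|_{(d)}$ for $2\le r\le t$. So the sum is at
most $\Psi(u,\beta)/\beta$, and Lemma \ref{lem:series}(b) applies.
\end{proof}

\section{LEARNING LOG-LINEAR MODELS}

The logarithms of the models in $\Hyp$ are bounded elements of $V_k$. The VC
dimension uses only the fact that they lie in $V_k$. To make use of boundedness,
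we study the set
\[
B_k=\{f\in V_k:\|f\|_\infty\le1\}.
\]

\subsection{Gaussian Complexity}\label{sec:gauss}

\begin{definition}
Let $(g_x)_{x\in\Omega}$ be independent standard normal variables. For a
distribution $P$ put $G_P(f)=\sum_x\sqrt{P(x)}\,g_xf(x)$. The Gaussian complexity
of degree $k$ is $W_k=\sup_P\E\sup_{f\in B_k}G_P(f)$.
\end{definition}

For $f\in V_j$ we have $G_P(f)=\langle f,h\rangle$, where
$h(y)=G_P(K_j(\cdot,y))$ and $\E\|h\|_2^2=d_j$. Hence
\begin{equation}\label{eq:trivial}
\E\sup\{G_P(f):f\in V_j,\ \|f\|_2\le1\}\le\sqrt{d_j}\,.
\end{equation}
In particular $W_k\le\sqrt d$. To improve on this, we replace $h$ by a function
with small $L_1$ norm and nearly the same projection onto $V_k$.

\begin{lemma}\label{lem:tilt}
Let $h$ be a centered Gaussian random function on $\Omega$ with
$\E\|h\|_2^2\le1$ and covariance kernel $\Gamma\preceq v$. For every $\beta>0$,
\[
\E\sup_{f\in B_k}\langle f,h\rangle\le
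\frac{4+\sqrt{\Psi(v,\beta)}}{\sqrt\beta}\,.
\]
\end{lemma}

\begin{proof}
Put $s(y)=\max\{1,\Gamma(y,y)^{1/2}\}$, so that $\E_ys\le2$. Write $ss'$ for the
kernel $s(y)s(y')$ and let $\rho=\Gamma/(ss')$. Define
\[
\tilde h(y)=\frac{s(y)}{\sqrt\beta}
\Big[\exp\Big(\sqrt\beta\,\frac{h(y)}{s(y)}-\frac\beta2\rho(y,y)\Big)-1\Big].
\]
The exponential has mean one, so $\E\|\tilde h\|_1\le4/\sqrt\beta$. The Gaussian
moment generating function shows that $\tilde h-h$ is centered with covariance
$ss'(e^{\beta\rho}-1-\beta\rho)/\beta$. If $p$ is the projection of $\tilde h-h$
onto $V_k$, then
\[
\E\|p\|_2^2=\frac1\beta\sum_{t\ge2}\frac{\beta^t}{t!}\,\E_{y,y'}Kss'\rho^t
\le\frac{\Psi(v,\beta)}\beta\,.
\]
Here we used (\ref{eq:schur}) with $\Theta=\rho^{t-r}(ss')^{1-r}$. Finally,
$\langle f,h\rangle\le\|\tilde h\|_1+\|p\|_2$ for all $f\in B_k$.
\end{proof}

This lemma will suffice when $k$ is at least of order $\ln n$. Smaller $k$
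require a second argument, which begins with pair interactions between two blocks
of variables.

\begin{lemma}\label{lem:pair}
Let $J_1,J_2$ be disjoint sets of $b\ge(\ln m)^{12}$ variables each. Let $Y$ be
spanned by the interaction terms with $S=\{i,j\}$, $i\in J_1$, $j\in J_2$. For
every $P$,
\[
\E\sup\{G_P(f):f\in Y,\ \|f\|_\infty\le1\}\le Cm\sqrt{b/\ln m}\,.
\]
\end{lemma}

\begin{proof}
Write $f(x)=\sum_{i,j}f_{ij}(x_i,x_j)$. The partial sum over a product of index
sets is a conditional expectation of $f$. Hence $|f_{ij}|\le1$, and for all $y$
and all signs $\xi_i$,
\begin{equation}\label{eq:rows}
\sum_jA_j(\xi)\le4,\qquad
A_j(\xi):=\max_{a'}\Big|\sum_i\xi_if_{ij}(y_i,a')\Big|\,.
\end{equation}
Littlewood's inequality says that a real matrix $(a_{ij})$ has $\ell_{4/3}$ norm
at most $C\max_{\xi,\zeta}\sum a_{ij}\xi_i\zeta_j$, where $\xi,\zeta$ are sign
vectors. So $(f_{ij}(y_i,y_j))_{ij}$ has $\ell_{4/3}$ norm at most $C$ for every
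$y$.

Let $\bar P$ be the average of $P$ and the uniform distribution, and denote
marginals by subscripts. For a random array $Z$ put
\[
f\cdot Z=\sum_{i,j,a,a'}f_{ij}(a,a')Z_{ij}(a,a')
=\E_{y\sim\bar P}\sum_{i,j}(f_{ij}Z_{ij}/\bar P_{ij})(y_i,y_j).
\]
H\"older's inequality gives
\begin{equation}\label{eq:little}
\E\sup_ff\cdot Z\le C\omega\sqrt b\qquad\text{if all entries satisfy }
(\E Z_{ij}^4)^{1/4}\le\omega\bar P_{ij}\,.
\end{equation}
Now $G_P(f)=f\cdot M$, where $M_{ij}(a,a')=G_P(\one[x_i=a,x_j=a'])$. For fixed
$i,j$ these entries are independent, with variances $P_{ij}(a,a')$. Since
$\sqrt{P_{ij}}\le m\bar P_{ij}$, inequality (\ref{eq:little}) proves the lemma
for bounded $m$. We may thus assume that $s:=\ln m$ is large. We split $M$ into
three parts.

The first part consists of the entries with $P_{ij}(a,a')>s/m^2$. It satisfies
(\ref{eq:little}) with $\omega=Cm/\sqrt s$, as required.

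Put $X_{ij}(a,a')=0$ for these entries, and for the others put
\[
X_{ij}(a,a')=mM_{ij}(a,a')/w_j(a'),\qquad w_j(a')=\sqrt{1+mP_j(a')}\,.
\]
Then $\E_{a'}w_j^2=2$. Each entry of $X$ has variance at most $s$, and the average
of these variances over $a$ is at most $1$. Call $(i,j)$ good if $|X_{ij}|\le s^2$
everywhere and
\[
\E_aX_{ij}(a,a')X_{ij}(a,a'')\le\one[a'=a'']+1/s\qquad\text{for all }a',a''.
\]
The left side is an average of $m$ independent variables, and its eighth central
moment is at most $Cs^8/m^4$. So $(i,j)$ is bad with probability at most
$m^2(2e^{-s^3/2}+Cs^{16}/m^4)\le C/m$. The second part of $M$ consists of the
remaining entries of bad pairs. By the Cauchy--Schwarz inequality it satisfies
(\ref{eq:little}) with $\omega=Cm^{7/8}\le C'm/\sqrt s$.

Now set $X_{ij}=0$ for bad pairs and regard $X$ as fixed. The third part
contributes
\begin{equation}\label{eq:third}
m\,\E_y\sum_j\E_{a'}w_j(a')\sum_if_{ij}(y_i,a')X_{ij}(y_i,a')\,.
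\end{equation}
Put $\alpha=\sqrt{s/(2b)}$ and $v_{ij}(a')=\alpha X_{ij}(y_i,a')\in[-1,1]$. The
$y_i$ are independent, so Hoeffding's inequality gives
\begin{equation}\label{eq:gram}
\sum_iv_{ij}(a')v_{ij}(a'')\le\frac s2\one[a'=a'']+1\qquad\text{for all }j,a',a'',
\end{equation}
except with probability $bm^2\exp(-b/(2s^{10}))$. The integrand in
(\ref{eq:third}) is at most $2b^2s^2$ and $b\ge s^{12}$, so the exceptional $y$
contribute at most $Cm$.

For the other $y$, take independent random signs $\xi_i$ and form the nonnegative
Riesz products $\Pi_j(a')=\prod_i(1+\xi_iv_{ij}(a'))$. Let
$\bar\Pi_j=\E_{a'}w_j(a')\Pi_j(a')$. By (\ref{eq:gram}),
$\E_\xi\bar\Pi_j^2\le2e+2e/\sqrt m$. Therefore
\begin{align*}
\E_{a'}w_j(a')\sum_if_{ij}(y_i,a')v_{ij}(a')
&=\E_\xi\E_{a'}w_j(a')\Pi_j(a')\sum_i\xi_if_{ij}(y_i,a')\\
&\le\E_\xi\bar\Pi_jA_j\le C(\E_\xi A_j^2)^{1/2}\le C\,\E_\xi A_j\,.
\end{align*}
The last step is Kahane's inequality: the $L_2$ and $L_1$ norms of a Rademacher
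sum in a normed space agree up to an absolute factor (Ledoux and Talagrand 1991).
Summing over $j$ and using (\ref{eq:rows}), we bound (\ref{eq:third}) by
$Cm/\alpha$.
\end{proof}

For general $k$ we add a third block, which carries the remaining $k-2$
variables of an interaction. Directions of large variance in this block are few,
and we treat them with Lemma \ref{lem:pair}. The other directions are treated
with Lemma \ref{lem:tilt}.

\begin{lemma}\label{lem:block}
Let $2\le k\le\ln n$.
\begin{enumerate}
\item[(a)] We have $W_k\le C^k\sqrt{d/\ln N}$.
\item[(b)] If $k\ge24$ and $m\le\sqrt n$, then
$W_k\le(C+C^k/\sqrt n)\sqrt{d/\ln N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\lfloor n/(4k)\rfloor\ge n/(8k)$, so that $b\ge(\ln m)^{12}$. Partition the
variables into $I,J_1,J_2$ with $|J_1|=|J_2|=b$, and put $J=J_1\cup J_2$. For
$f\in B_k$, let $Tf$ be the sum of those $f_S$ for which $S$ has $k-2$ elements
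in $I$ and one in each of $J_1,J_2$. By Lemma \ref{lem:proj},
$\|Tf\|_\infty\le C^k$. Under a random partition, a given $k$-set is retained
with probability
\[
p\ge k(k-1)\frac{b^2}{n^2}\Big(1-\frac{2bk}n\Big)\ge\frac1{256}\,.
\]
So the part $f_{=k}$ of degree $k$ is the average of $Tf/p$ over the partitions.
To estimate $G_P(f_{=k})$ we may therefore fix a partition and estimate
$G_P(Tf)$.

Let $F$ be spanned by the terms of degree exactly $k-2$ in the variables $I$. Its
dimension $d_F$ satisfies
\begin{equation}\label{eq:dF}
b^2(m-1)^2d_F\le d,\qquad d_{k-2}\le4d_F\,.
\end{equation}
The second inequality follows from (\ref{eq:ratio}), because at least half of all
$(k-2)$-sets lie in $I$. Choose an orthonormal basis $(\varphi_s)$ of $F$ that is
also orthogonal in $L_2(P)$, and put $\mu_s=\E_P\varphi_s^2$. Since
$\sum_s\varphi_s^2$ is the constant $d_F$, we have $\sum_s\mu_s=d_F$. Expand
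$Tf(x)=\sum_s\varphi_s(x_I)f_s(x_J)$ with $f_s\in Y$. Given $\kappa\ge0$, write
$T=T'+T''$, where $T'$ collects the indices with $\mu_s>\kappa$. Let $r$ be their
number.

Orthogonality in $L_2(P)$ gives
\[
T'f(x)=\E_{w\sim P}\,L(x,w)\,Tf(w_I,x_J),\qquad
L(x,w)=\sum_{\mu_s>\kappa}\frac{\varphi_s(x)\varphi_s(w)}{\mu_s}\,.
\]
For fixed $w$, the function $Tf(w_I,\cdot)$ lies in $Y$ and is bounded by $C^k$.
The process $g\mapsto G_P(L(\cdot,w)g)$ has the law of
$\|L(\cdot,w)\|_{L_2(P)}G_{P'}$ for some distribution $P'$, and
$\E_{w\sim P}\|L(\cdot,w)\|_{L_2(P)}^2=r$. By Lemma \ref{lem:pair} and
(\ref{eq:dF}),
\begin{equation}\label{eq:heavy}
\E\sup_{f\in B_k}G_P(T'f)\le C^km\sqrt{\frac{rb}{\ln m}}
\le C_1^k\sqrt{\frac r{d_F}}\sqrt{\frac d{\ln N}}
\end{equation}
with an absolute constant $C_1\ge1$.

(a) Take $\kappa=0$. Then $T''f$ vanishes $P$-almost surely, so (\ref{eq:heavy})
bounds the contribution of $f_{=k}$. By (\ref{eq:trivial}) and (\ref{eq:ratio}),
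$f-f_{=k}$ contributes at most $\sqrt{d_{k-1}}\le\sqrt{2kd/\ln N}$.

(b) Take $\kappa=C_1^{2k}$. Then $r\le d_F/\kappa$, so (\ref{eq:heavy}) is at most
$\sqrt{d/\ln N}$. To avoid a factor $C^k$ in the estimate of $T''$, we express
$f_s$ through $f$ itself. For $a=1,2$ put
\[
Z_a=\sum_{i\in J_a}z_i(x,y),\qquad
\chi_a(x,y)=\frac{b}{\E|Z_a|}\,(\sgn Z_a-\E\sgn Z_a).
\]
Here $b\ge m$, so $\E Z_a^2=b/(m-1)\ge1$ and $\E Z_a^4\le4(\E Z_a^2)^2$.
H\"older's inequality gives $\E|Z_a|\ge\frac12\sqrt{b/(m-1)}$, and hence
$|\chi_a|\le4\sqrt{b(m-1)}$.

As a function of $y$, $\chi_a$ has mean zero. By symmetry its part of degree one
is a multiple of $Z_a$. Since $\E\chi_aZ_a=b$, this part equals $(m-1)Z_a$, which
is the kernel of the projection onto degree one in $J_a$. The higher parts of
$\chi_1$ and $\chi_2$ produce only terms of degree greater than $k$ in
$\varphi_s\chi_1\chi_2$. Consequently
\[
f_s(x_J)=\E_yf(y)\varphi_s(y)\chi_1(x,y)\chi_2(x,y).
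\]
It follows that $G_P(T''f)=\E_{y_J}\langle f(\cdot,y_J),h_{y_J}\rangle$, where
\[
h_{y_J}=\sum_{\mu_s\le\kappa}
G_P\big(\varphi_s\,\chi_1(\cdot,y)\chi_2(\cdot,y)\big)\,\varphi_s\,.
\]
Fix $y_J$, and view $f(\cdot,y_J)$ as an element of $B_k$ that does not depend on
the variables $J$. Put $\sigma^2=256\,b^2(m-1)^2d_F\le256\,d$. By the bound on
$\chi_a$, the covariance $\Gamma$ of $h_{y_J}/\sigma$ satisfies
\[
\Gamma\preceq\frac1{d_F}\sum_{\mu_s\le\kappa}\mu_s\,\varphi_s\otimes\varphi_s
\preceq\frac{\kappa}{d_F}K_{k-2}\preceq4\kappa\,u_{k-2},\qquad\tr\Gamma\le1\,.
\]
Lemma \ref{lem:tilt} and Lemma \ref{lem:series}(a), with $A=4C_1^2$, now give
$\E\sup_fG_P(T''f)\le C\sqrt{d/\ln N}$.

Finally, $f-f_{=k}\in C^kB_{k-1}$ by Lemma \ref{lem:proj}. By part (a) and
(\ref{eq:ratio}), it contributes at most $C^kn^{-1/2}\sqrt{d/\ln N}$.
\end{proof}

We can now bound the complexity for all interaction orders.

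\begin{lemma}\label{lem:upper}
If $m\le\sqrt n$, then $W_k\le C\sqrt D$ for all $2\le k\le n$.
\end{lemma}
\textit{Remark:} For $m=2$, the Bohnenblust--Hille inequality bounds the
$\ell_{2k/(k+1)}$ norm of the Walsh coefficients of $f\in B_k$ by $b_k\ge1$.
Since $G_P$ has variance one on every Walsh function, H\"older's inequality gives
$W_k^2\le Cb_k^2d^{1-1/k}$. This is the bound mentioned in the introduction. The
loss of a factor $k$ comes from $d^{1-1/k}\ge kd/(en)$.
\medskip

\begin{proof}
Since $\gamma\le\ln N$, Lemma \ref{lem:block} covers $k<24$, and also
$k\le c_0\ln n$ for a small absolute $c_0$. For the remaining $k$ we have
$\gamma\le n^2\le A^k$ with $A=e^{2/c_0}$.

Choose an orthonormal basis $(\varphi_s)$ of $V_k$ that is orthogonal in
$L_2(P)$, and put $\mu_s=\E_P\varphi_s^2$. Then $\sum_s\mu_s=d$, and
$G_P(f)=\sum_s\langle f,\varphi_s\rangle\sqrt{\mu_s}\,g_s$ in law, with
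independent standard normal $g_s$. At most $D$ indices have $\mu_s>\gamma$. Since
$\sum_s\mu_s\langle f,\varphi_s\rangle^2=\E_Pf^2\le1$, they contribute at most
$\sqrt D$ to the expected supremum. The other indices give
$\sqrt d\,\langle f,h\rangle$, where $h$ has covariance $\Gamma\preceq\gamma u$
and $\tr\Gamma\le1$. By Lemmas \ref{lem:tilt} and \ref{lem:series}, they
contribute at most $C\sqrt{d/\gamma}$.
\end{proof}

\subsection{Why the Complexity Is Not Smaller}\label{sec:lower}

For independent uniform points $x^i$ and independent random signs
$\varepsilon_i$, let
\[
\cR_l=\E\sup_{f\in B_k}\frac1l\sum_{i\le l}\varepsilon_if(x^i).
\]

\begin{lemma}\label{lem:lower}
If $k\le n^{2/3}$ or $m\le\sqrt n$, then $\cR_l\ge c\min\{1,\sqrt{D/l}\}$ for all
$l\ge1$.
\end{lemma}

\begin{proof}
By Jensen's inequality $\cR_l$ is nonincreasing in $l$. Since $D\ge1$, we may
assume $l\ge D$. Put $F_\varepsilon(y)=\sum_i\varepsilon_iu(x^i,y)$ and
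$\beta=c\gamma\sqrt{D/l}$. By Lemma \ref{lem:cosh},
$\E e^{\pm\beta F_\varepsilon(y)}\le e^{C\gamma}$ for each $y$.

Let $\sigma=A\sqrt{l/D}$ with a large absolute constant $A$. Let $Z_y$ be the
integer nearest to $F_\varepsilon(y)/\sigma$. For integers $r\ne0$, Markov's
inequality gives
\[
p_r:=\Pr(Z_y=r)\le e^{C\gamma-cA\gamma(|r|-1/2)}\le e^{-cA\gamma|r|/4}.
\]
The entropy of $Z_y$ is at most $2\sum_{r\ne0}\sqrt{p_r}$. There are
$N=de^{\gamma-1}$ points $y$. For large $A$, the vector $Z=(Z_y)$ therefore has
entropy $H(Z)\le D/16$.

Write ${\bf x}=(x^1,\dots,x^l)$. Let $\varepsilon'$ be a conditionally
independent copy of $\varepsilon$ given $({\bf x},Z)$. Both sign vectors produce
the same $Z$, so
\[
f:=(F_\varepsilon-F_{\varepsilon'})/\sigma\in B_k\,.
\]
Put $\bar\varepsilon=\E[\varepsilon\,|\,{\bf x},Z]$ and
$\Xi=\E[\bar\varepsilon\bar\varepsilon^{\,T}|\,{\bf x}]$. The eigenvalues of the
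matrix $\Xi$ lie in $[0,1]$. Let $\|\cdot\|$ denote the Frobenius norm and $I$ the
mutual information. By Pinsker's inequality and the independence of the signs,
\[
\E\|\Xi\|^2\le\E\sum_i\bar\varepsilon_i^2
\le2\sum_iI(\varepsilon_i;Z\,|\,{\bf x})\le2H(Z)\le D/8\,.
\]
The matrix $U=(u(x^i,x^j))_{ij}$ has trace $l$, and
$\E\|U\|^2\le l+l^2/d\le2l^2/D$. By the Cauchy--Schwarz inequality,
\[
\sigma\,\E\sum_i\varepsilon_if(x^i)
=\E\,\varepsilon^TU\varepsilon-\E\,\varepsilon^TU\varepsilon'
=l-\E\sum_{i,j}U_{ij}\Xi_{ij}\ge\frac l2\,.
\]
Thus $\cR_l\ge1/(2\sigma)$.
\end{proof}

\subsection{Risk Estimation}\label{sec:risk}

The two complexity bounds lead to our main result.

\begin{theorem}\label{theo:main}
Let $2\le k\le n$, $m\ge2$, $l\ge1$, $0<\lambda<1/N$ and $0<\eta\le1/4$. Put
\[
\delta=\min\bigg\{1,\sqrt{\frac{d/\ln(eN/d)+\ln(1/\eta)}{l}}\bigg\}.
\]
If $m\le\sqrt n$, then with absolute constants $c,C>0$,
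\begin{equation}\label{eq:main}
c\,\delta\ln\frac1{\lambda N}\;\le\;\phi^*(k,\lambda,\eta)\;\le\;
C\,\delta\ln\frac1\lambda\,.
\end{equation}
In particular, $\phi^*$ has the exact order $\delta\ln(1/\lambda)$ for
$\lambda\le N^{-2}$.

The inequalities (\ref{eq:main}) also hold for all $m\le\exp(n^{1/20})$ with
constants depending only on $k$, and for all $m$ with constants depending only on
$m$.
\end{theorem}
\textit{Remark:} The upper bound holds for $|R-R_{emp}|$, since the proof uses
only the symmetric set $B_k$. It also holds for variables with different numbers
$m_j\le m$ of values, with $D$ computed from $m$. To see this, compose with
surjections from $\{1,\dots,m\}$, which preserve $k$-factor structure and the
supremum norm.
\medskip

\begin{proof}
Let $\Delta=\sup_{f\in B_k}\big(\E_Pf-\frac1l\sum_if(x^i)\big)\le2$. For
$Q\in\Hyp$, the function $-\ln Q\in V_k$ takes values in $[0,\ln(1/\lambda)]$.
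Conversely, let $f\in B_k$ and $a=\frac13\ln(1/(\lambda N))$. The distribution
proportional to $e^{-af}$ is at least $e^{-2a}/N>\lambda$ everywhere, so it lies
in $\Hyp$. Additive constants cancel in $R-R_{emp}$. Hence
\begin{equation}\label{eq:sandwich}
\frac\Delta3\ln\frac1{\lambda N}\le\sup_{Q\in\Hyp}\big(R(Q)-R_{emp}(Q)\big)
\le\frac\Delta2\ln\frac1\lambda\,.
\end{equation}
Let $\delta^*$ be the supremum over $P$ of the $(1-\eta)$-quantile of $\Delta$.
By (\ref{eq:sandwich}) it suffices to show that $\delta^*$ has the order $\delta$.

One observation changes $\Delta$ by at most $2/l$. So $\Delta-\E\Delta$ and its
negative each exceed $t$ with probability at most $e^{-lt^2/2}$ (McDiarmid 1989).
Symmetrization and the comparison of signs with Gaussians (Ledoux and Talagrand
1991) give $\E\Delta\le\sqrt{2\pi}\,W_k/\sqrt l$. Therefore
\begin{equation}\label{eq:up}
\delta^*\le C\min\Big\{1,\big(W_k+\sqrt{\ln(1/\eta)}\big)/\sqrt l\Big\}.
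\end{equation}
For uniform $P$, the reverse symmetrization inequality gives
$\cR_l\le2\E\Delta+l^{-1/2}$. Taking $t=2/\sqrt l$, we obtain
\begin{equation}\label{eq:low1}
\delta^*\ge\cR_l/2-3/\sqrt l\,.
\end{equation}
If instead the first variable takes two values with probability $1/2$ each, then
$\Delta$ is at least the absolute value of a mean of $l$ random signs. The lower
tail estimate for such sums (Montgomery-Smith 1990) gives
\begin{equation}\label{eq:low2}
\delta^*\ge c\min\big\{1,\sqrt{\ln(1/\eta)/l}\big\}\ge c/\sqrt l\,.
\end{equation}
Together with (\ref{eq:low1}), this also shows $\delta^*\ge c\,\cR_l$.

Let $m\le\sqrt n$. For large $n$ the claim now follows from Lemmas
\ref{lem:upper} and \ref{lem:lower}. For the remaining $n$, the numbers $N$, $d$
and $\gamma$ are bounded. Then (\ref{eq:up}) with $W_k\le\sqrt d$ and
(\ref{eq:low2}) suffice.

Let $m\le\exp(n^{1/20})$. If $n$ is large in terms of $k$, we use Lemmas
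\ref{lem:block}(a) and \ref{lem:lower}. Otherwise $N$ is bounded in terms of $k$,
and we argue as before. Finally, for arbitrary $m$, either $m\le\sqrt n$ or $N$ is
bounded in terms of $m$.
\end{proof}

For $k\le n/3$, the Chernoff bound gives
$\gamma\ge n\,{\rm kl}(1/3,1-1/m)\ge cn\ln m$. In this range $D$ has the order
$d/(n\ln m)$. As $k$ grows further the gain over $d$ decreases. It becomes bounded
exactly when the model has a fixed fraction of the parameters of the saturated
model.

\subsection{Selecting a Model from Empirical Data}\label{sec:srm}

As in Herrmann and Janzing (2003), the parameters $k$ and $\lambda$ can be chosen
by structural risk minimization. Let $m\le\sqrt n$, and write
$\phi(k,\lambda,\eta)$ for the right side of (\ref{eq:main}).

\begin{corollary}
Before seeing the data, fix $\eta\le1/4$, numbers $\lambda_i\in(0,1/N)$, and
positive weights $\nu_{ki}$ $(2\le k\le n,\ i\ge1)$ with sum one. Put
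$\phi_{ki}=\phi(k,\lambda_i,\eta\nu_{ki})$. With probability at least $1-\eta$,
\[
|R(Q)-R_{emp}(Q)|\le\phi_{ki}\qquad\text{for all $k,i$ and all }
Q\in{\cal H}_k^{\lambda_i}.
\]
On this event, any $\hat Q$ that minimizes $R_{emp}(Q)+\phi_{ki}$ over all $k,i$
and $Q\in{\cal H}_k^{\lambda_i}$ satisfies
\[
R(\hat Q)\le\inf_{k,i}\Big(\min_{Q\in{\cal H}_k^{\lambda_i}}R(Q)+2\phi_{ki}\Big).
\]
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{theo:main}, the remark after it and
a union bound. Applying it to $\hat Q$ and to a competing $Q$ gives the second.
\end{proof}

\section{CONCLUSION}

The guaranteed risk of log-linear models is governed by $d/\ln(eN/d)$. This
confirms the expectation of Herrmann and Janzing that Gaussian complexity improves
on the VC dimension. In the range where our bounds match, no penalty that is valid
for the whole class and for every true distribution can be smaller by more than a
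constant factor.

Three questions remain. The two bounds in (\ref{eq:main}) separate when
$\lambda=N^{-1-o(1)}$. We have not shown that the constants stay absolute when $k$
grows and $m$ exceeds $\sqrt n$. Finally, we have not computed the constants, and
good numerical values would be needed to apply the criterion to real data.

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aizenman, M., Lebowitz, J. L., and Ruelle, D. (1987). Some rigorous results
on the Sherrington--Kirkpatrick spin glass model. {\it Comm. Math. Phys.} 112.
\item Bartlett, P. L., and Mendelson, S. (2002). Rademacher and Gaussian
complexities: risk bounds and structural results. {\it J. Mach. Learn. Res.} 3.
\item Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is
nearly sharp. {\it Combinatorica} 1.
\item Carl, B., and Pajor, A. (1988). Gelfand numbers of operators with values in
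a Hilbert space. {\it Invent. Math.} 94.
\item Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N.
(2026). Ratio covers of convex sets and optimal mixture density estimation.
arXiv:2602.16142.
\item Defant, A., Masty{\l}o, M., and P\'erez, A. (2019). On the Fourier spectrum
of functions on Boolean cubes. {\it Math. Ann.} 374.
\item Devroye, L., Mehrabian, A., and Reddad, T. (2020). The minimax learning
rates of normal and Ising undirected graphical models. {\it Electron. J. Stat.} 14.
\item Eskenazis, A., and Ivanisvili, P. (2022). Learning low-degree functions from
a logarithmic number of random queries. {\it Proc. STOC}; arXiv:2109.10162.
\item Eskenazis, A., Ivanisvili, P., and Streck, L. (2023). Low-degree learning
and the metric entropy of polynomials. {\it Discrete Analysis} 2023:17.
\item Herrmann, D. J. L., and Janzing, D. (2003). Selection criterion for
log-linear models using statistical learning theory. arXiv preprint.
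\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\it J. Amer. Statist. Assoc.} 58.
\item Ivanisvili, P. (2026). Polynomial growth of Bohnenblust--Hille constants on
the Hamming cube. arXiv:2609.12427.
\item Ledoux, M., and Talagrand, M. (1991). {\it Probability in Banach Spaces}.
Springer.
\item Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of
variables. {\it Quart. J. Math.} 1.
\item McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys
in Combinatorics}. Cambridge University Press.
\item Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums.
{\it Proc. Amer. Math. Soc.} 109.
\item Mourtada, J., and Ga\"{\i}ffas, S. (2022). An improper estimator with
optimal excess risk in misspecified density estimation and logistic regression.
{\it J. Mach. Learn. Res.} 23.
\item Slote, J., and Volberg, A. (2026). Polynomial Bohnenblust--Hille bounds for
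product of cyclic groups. arXiv:2609.07758.
\item Spencer, J. (1985). Six standard deviations suffice. {\it Trans. Amer. Math.
Soc.} 289.
\item Zubkov, A. M., and Serov, A. A. (2013). A complete proof of universal
inequalities for the distribution function of the binomial law. {\it Theory
Probab. Appl.} 57.
\end{list}}

\end{document}
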